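# The Memory Cost of Hidden Markov Filtering over Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffusion filter of Kayaalp, Bordignon, Vlaski and Sayed communicates once per time step and stores one belief per agent. We ask how much memory an arbitrary one-round protocol needs for the network to retain the centralized posterior. Suppose that the transition matrix is positive and invertible, and that the log-likelihood ratios are bounded and full-dimensional. In the limit of high accuracy, a ring of $K$ agents then needs $\frac12\ln K+O(1)$ beliefs per agent, and this many suffice. On any connected graph, the average cost is the sum of the covering numbers divided by $K$, up to absolute multiplicative and additive constants. We also construct $H$-state models on the ring where too little memory has a constant cost. An average of $cH\ln K$ bits per agent forces a divergence of nearly $\ln 2$ or more, while $O(H\ln K\ln\ln K)$ bits bring it close to zero.

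## 1. Introduction and Related Work

Agents on a graph receive noisy observations of a finite Markov chain, and may talk to their neighbors once between two transitions. Their benchmark is the Bayesian filter that sees every observation. In the diffusion strategy of [1], each agent keeps a single belief, which it propagates through the chain, updates with its observation, and averages geometrically with those of its neighbors.

The expected Kullback–Leibler (KL) divergence of this strategy from the benchmark is asymptotically bounded when the Dobrushin coefficient $\kappa$ of the chain is below one [1]. The sharper bound in [2] is $2\sqrt K\gamma\lambda\alpha/(1-\kappa)$. Here $\gamma$ is a step-size, $\lambda$ depends on $\gamma$ and the combination weights, and $\alpha$ bounds the log-likelihoods.

Part of this gap is unavoidable, because recent observations of distant agents have not yet arrived. For a fixed state, the effect of this delay on the error probability is determined in [3]. We study the other part: information that the network has destroyed, and that no later communication can recover.

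For a fixed state, diffusion destroys nothing. With $\gamma=K$, the geometric mean of all the beliefs is the centralized posterior. For linear Gaussian dynamics, one vector per sensor is also enough to recover the centralized estimate [4]. Other exact fusion schemes keep a window of past states [5, 6], so that their memory grows with the delay. Finite-memory approximations of a single HMM filter are studied in [7]. We know of no earlier memory lower bound for HMM filtering that accounts for the graph.

Several of our tools come from elsewhere. Varying one party's input to expose what the others must store follows Abelson [8]. Harmonic sums arise in priority encoding [9], and our argument on the ring is a dual form of the sliding-window entropy inequality of [10]. The matching code uses the algebraic method of network coding [11], as applied to sums in [12]. The nested partitions are those of Christ [13]. Section 4 bounds conditional means by mutual information, as in [14].

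**Contributions.** The lower bounds hold for all one-round protocols, including nonlinear, time-varying and randomized ones with unlimited messages.

- Theorem 1 shows that the memory cost on a ring lies between $\frac12\ln K-2$ and $\frac12\ln K+4$ beliefs per agent. Theorem 2 determines the average cost on every graph up to constants. Both concern the high-accuracy limit under Assumptions 1 and 2 below, which the simulation model of [1] satisfies.
- Corollary 1 gives a risk bound that stays finite at $\kappa=1$, using an average of $O(\ln K)$ real-valued beliefs per agent.
- Theorem 3 gives a constant lower bound on the risk of [1] itself, for an explicit family of models. Its memory threshold is tight up to a factor $\ln\ln K$.

Unlike diffusion, our protocols are designed with knowledge of the whole graph.

## 2. Protocol Description

There are $K\ge2$ agents on a connected undirected graph with distance $d$, diameter $\Delta$ and closed balls $B(k,r)$. Let $N(r)$ be the least number of balls of radius $r$ that cover the graph, and set
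$$\Lambda\triangleq\sum_{r=0}^{\Delta}N(r).$$

The state $\theta_i^\circ\in\{0,\dots,H-1\}$, with $H\ge2$, is a Markov chain with transition matrix $T$. Its Dobrushin coefficient $\kappa$ is the largest total variation distance between two of the laws $T(\cdot|\theta)$. At time $i$, agent $k$ observes $\xi_{k,i}\sim L_k(\cdot|\theta_i^\circ)$. We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information.

**Assumption 1** [1, 2]. Given the states, the observations are independent across agents and times. The likelihoods of each agent have a common support, on which $|\ln L_k|\le\alpha$.

Let $X_{k,i}\in\mathbb R^{H-1}$ have entries $\ln[L_k(\xi_{k,i}|\theta)/L_k(\xi_{k,i}|0)]$ for $\theta\ne0$.

**Assumption 2.** The matrix $T$ is invertible and has positive entries. For each $k$, the law of $X_{k,i}$ under $L_k(\cdot|0)$ dominates a positive multiple of Lebesgue measure on some cube in $\mathbb R^{H-1}$.

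### 2.1. Centralized Recursion

The posterior of $\theta_i^\circ$ given all observations $\mathcal F_i$ up to time $i$ satisfies
$$\mu_i^\star(\theta)\propto e^{S_i(\theta)}\,(T\mu_{i-1}^\star)(\theta),\qquad S_i\triangleq\sum_kX_{k,i},\tag{1}$$
with the convention $S_i(0)=0$. As in [1], the risk of a belief $\mu_{k,i}$ is
$$J_{k,i}\triangleq\mathbb E\,D_{\rm KL}(\mu_i^\star\|\mu_{k,i}).$$

### 2.2. One-Round Protocols

In a *protocol*, agent $k$ holds a string $W_{k,i}$ of $M_k$ bits, updated as
$$W_{k,i}=F_{k,i}\big((W_{\ell,i-1},\xi_{\ell,i})_{\ell\in B(k,1)}\big).$$
Its belief $\mu_{k,i}$ is a function of $W_{k,i}$. All these maps are arbitrary, and may depend on time and on a shared independent random seed. Write $W_i=(W_{k,i})_k$ and $M=\sum_kM_k$.

At time $i$, an observation made at time $s$ has *age* $i-s+1$. An observation of agent $\ell$ of age $a$ can affect only the memories in $B(\ell,a)$.

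Define the *irrecoverable risk*
$$R_i\triangleq\inf_g\mathbb E\,D_{\rm KL}\big(\mu_i^\star\,\|\,g(W_i,\xi_{>i})\big),$$
where $g$ reads all the memories, all later observations, and the seed. Since $g$ can run the protocol forward,
$$R_i\le\mathbb E\,D_{\rm KL}(\mu_i^\star\|\mu_{k,i+D})\quad\text{for every agent $k$ and lag }D\ge0.\tag{2}$$
In particular, $R_i\le J_{k,i}$.

Storing one belief with bounded log-ratios to KL accuracy $\varepsilon$ takes $b(\varepsilon)+O(1)$ bits, where
$$b(\varepsilon)\triangleq\tfrac{H-1}{2}\log_2(1/\varepsilon).$$
Let $M(\varepsilon)$ be the least total memory of a protocol with $\limsup_iR_i\le\varepsilon$. For a fixed graph and model, the number of *beliefs per agent* is measured by
$$\underline m\triangleq\liminf_{\varepsilon\to0}\frac{M(\varepsilon)}{Kb(\varepsilon)},\qquad\overline m\triangleq\limsup_{\varepsilon\to0}\frac{M(\varepsilon)}{Kb(\varepsilon)}.$$

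### 2.3. A Multiscale Summation Strategy

Let $V_0$ contain all agents. For $j\ge1$, let $V_j\subseteq V_{j-1}$ be a maximal subset with pairwise distances at least $5^j$. The *parent* of $v\in V_{j-1}$ is a nearest point of $V_j$, and is at distance less than $5^j$. The level-$j$ *cell* of $c\in V_j$ consists of the agents whose level-$j$ ancestor is $c$. The cells form nested partitions.

**Lemma 1.** We have $N(2\cdot5^j)\le|V_j|\le N(r)$ whenever $r<5^j/2$. For $j\ge1$, the cell of $c\in V_j$ contains $B(c,5^{j-1})$.

*Proof.* Every agent is within $\frac54 5^j$ of its level-$j$ ancestor, and a ball of radius $r<5^j/2$ contains at most one point of $V_j$. This gives the inequalities. If $d(\ell,c)\le5^{j-1}$, then the level-$(j-1)$ ancestor of $\ell$ is within $\frac94 5^{j-1}<5^j/2$ of $c$, so its parent is $c$. ∎

Let $j^*$ be the first level with a single point, called the *root*. For each time $s$, the network computes $S_s$ in phases $j=1,\dots,j^*$, where phase $j$ lasts $5^j$ steps.

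At the start of phase $j$, each $v\in V_{j-1}$ has a *token* holding the sum of $X_{\ell,s}$ over its cell. The token travels to the parent of $v$ and waits there. At the end of the phase, the parent adds the tokens it has received. The computations for different $s$ run concurrently.

The root applies (1). At each step, every other agent copies the belief of a fixed neighbor closer to the root.

**Lemma 2.** Under Assumption 1, this strategy uses at most $13\Lambda$ registers of $H-1$ real numbers in total. At each time $i\ge D_k$, agent $k$ holds $\mu^\star_{i-D_k}$, where $D_k\le8\Delta$. If $T$ is positive, registers of $b(\varepsilon)+O(1)$ bits suffice to hold this belief to KL accuracy $\varepsilon$.

*Proof.* The schedule is time-invariant and uses $K+\sum_{j=1}^{j^*}5^j|V_{j-1}|$ registers. Since $|V_{j^*-1}|\ge2$, we have $5^{j^*-1}\le\Delta$.

For $2\le j\le j^*$, there are $2\cdot5^{j-2}$ integers $r$ between $5^{j-2}/2$ and $5^{j-1}/2$, and each has $N(r)\ge|V_{j-1}|$. These ranges are disjoint subsets of $[1,\Delta]$. The number of registers is therefore at most $6K+12.5(\Lambda-K)\le13\Lambda$. The lag is at most $\frac54 5^{j^*}+\Delta\le8\Delta$.

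For the last claim, round the entries of each $X_{\ell,s}$ to multiples of $\eta$ and add them exactly. Round the root's log-belief ratios in the same way. They are bounded because $T$ is positive.

By Birkhoff's theorem [15], a positive matrix contracts the distance
$$d_{\rm H}(\mu,\mu')=\max\ln(\mu/\mu')-\min\ln(\mu/\mu')$$
by a factor less than one. Each step adds an error $O(\eta)$, so the root's error in $d_{\rm H}$ remains $O(\eta)$, as in [7]. Hoeffding's lemma gives $D_{\rm KL}\le d_{\rm H}^2/8$. Take $\eta$ to be a small multiple of $\sqrt\varepsilon$. ∎

## 3. Main Results

We first show that memories which determine the present posterior must also retain each recent sum $S_s$ separately.

Let Assumptions 1 and 2 hold, and fix an integer $n\ge1$. Consider a protocol with $\limsup_iR_i\le\varepsilon$, and choose a time $i>n$ and a decoder $g$ with risk at most $2\varepsilon$. Denote the quantities of age $a\le n$ by $\xi_\ell^a$, $X_\ell^a$ and $S^a$, and put $W=W_i$. In this section, the constants $c,C>0$ may depend on the model, the graph and $n$, but not on the protocol, $i$ or $\varepsilon$. Entropies are in bits until Corollary 1.

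We reduce to independent inputs. The last $n$ states all equal $0$ with probability at least $(\min T)^n$. Given this event, the $\xi_\ell^a$ are independent with laws $L_\ell(\cdot|0)$, and are independent of all other observations. By Assumption 2, $L_\ell(\cdot|0)\ge cQ_\ell$ for a law $Q_\ell$ under which $X_\ell^a$ is uniform on a cube.

Since divergence is nonnegative, the risk is at most $C\varepsilon$ if we condition on this event and then draw the $\xi_\ell^a$ from the $Q_\ell$. Fix the other observations and the seed at values for which this bound still holds. We use this product law from now on. Pinsker's inequality gives
$$\mathbb E\|g(W)-\Phi_\pi(S)\|^2\le C\varepsilon.\tag{3}$$
Here $S=(S^1,\dots,S^n)$, and $\Phi_\pi$ is the result of $n$ steps of (1) from the now fixed belief $\pi=\mu^\star_{i-n}$.

**Lemma 3.** Let $\mathcal U$ be a cube and $\mathcal V$ a compact set in $\mathbb R^{n(H-1)}$. There is $c>0$ such that, for all beliefs $\pi$ and all $v,v'\in\mathcal V$,
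$$\int_{\mathcal U}\|\Phi_\pi(u+v)-\Phi_\pi(u+v')\|^2\,du\ge c\|v-v'\|^2.$$

*Proof.* We first show that $\Phi_\pi$ has no nonzero period $\omega$. In log-ratio coordinates,
$$\Phi_\pi(s)=s^1+\Psi(s^2,\dots,s^n),$$
and $\Psi$ is bounded because $T$ is positive. Repeating the period forces $\omega^1=0$. Since $T$ is injective, $(\omega^2,\dots,\omega^n)$ is then a period of the $(n-1)$-step filter. Induction gives $\omega=0$.

Now consider
$$\int_{\mathcal U}\Big\|\int_0^1\partial_\omega\Phi_\pi(u+v+rt\omega)\,dr\Big\|^2du.$$
This is continuous in $(\pi,v,\omega,t)$ on the compact set where $v\in\mathcal V$, $\|\omega\|=1$ and $0\le t\le\operatorname{diam}\mathcal V$. If it vanished, the inner integral would vanish for all $u\in\mathbb R^{n(H-1)}$, by analyticity. Then $t\omega$ would be a period if $t>0$, and $\omega$ would be one if $t=0$. Its minimum is therefore positive. Taking $v'=v+t\omega$ proves the lemma. ∎

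Fix an agent $p$, called the *probe*. Let $Z$ collect the observations of age at most $n$ made in $B(p,2n)$. For a set $I$ of agents and $0\le a\le n$, define
$$f_a(I)\triangleq\mathsf H\big(W_I\mid W_{I^c},\xi^{a+1},\dots,\xi^n,Z\big).$$

**Lemma 4.** Each $f_a$ is supermodular, with $f_a(\emptyset)=0$ and $0\le f_a(I)\le\sum_{k\in I}M_k$. Also $f_a\ge f_{a-1}$ for $a\ge1$. If $I\supseteq B(\ell,a)$ for some $\ell\notin B(p,2n)$, then
$$f_a(I)-f_{a-1}(I)\ge b'\triangleq b(\varepsilon)-C.\tag{4}$$

*Proof.* Supermodularity follows from $f_a(I)=\mathsf H(W|\cdot)-\mathsf H(W_{I^c}|\cdot)$ and the submodularity of entropy. The other claims, apart from (4), are immediate.

We construct an estimate of $S$ from $(W,Z)$. Write $S=U+V$, where $U$ is the contribution of the probe's observations $\xi_p=(\xi_p^a)_a$. Then $U$ is uniform on a cube and $V$ lies in a fixed compact set $\mathcal V$. Let $Y$ consist of the memories outside $B(p,n)$ and the observations in $Z$ other than $\xi_p$.

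The pair $(Y,V)$ is independent of $\xi_p$. The memories inside $B(p,n)$ are functions of $Z$, so $g(W)=\tilde g(Y,\xi_p)$ for some $\tilde g$. Let $\hat V(Y)$ minimize $\|\tilde g(Y,\cdot)-\Phi_\pi(U+v)\|_{L^2(\xi_p)}$ over $v\in\mathcal V$. The triangle inequality gives
$$\|\Phi_\pi(U+\hat V)-\Phi_\pi(U+V)\|_{L^2(\xi_p)}\le2\|\tilde g(Y,\cdot)-\Phi_\pi(U+V)\|_{L^2(\xi_p)}.$$
By Lemma 3 and (3), the estimate $\hat S=U+\hat V$ satisfies $\mathbb E\|\hat S-S\|^2\le C\varepsilon$.

Let $O$ consist of the conditioning variables in $f_a(I)$, together with all observations of age $a$ except $\xi_\ell^a$. The conditions on $I$ and $\ell$ make $O$ independent of $\xi_\ell^a$. By the chain rule,
$$f_a(I)-f_{a-1}(I)\ge\mathsf I(W_I;\xi_\ell^a\mid O)=\mathsf I(W_I,O;\xi_\ell^a).$$

From $(W_I,O)$ we can compute $\hat S^a-\sum_{k\ne\ell}X_k^a$. This estimates $X_\ell^a$, which is uniform on a cube, with mean-square error at most $C\varepsilon$. The Gaussian law maximizes differential entropy for a given second moment, so the last mutual information is at least $b(\varepsilon)-C$. ∎

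We take $\varepsilon$ small enough that $b'>0$.

**Theorem 1.** *Under Assumptions 1 and 2, on a ring of $K\ge3$ agents,*
$$\tfrac12\ln K-2\le\underline m\le\overline m\le\tfrac12\ln K+4.$$
*For the upper bound, each agent uses at most $(\frac12\ln K+4)b(\varepsilon)+O(1)$ bits as $\varepsilon\to0$, and obtains the centralized posterior to KL accuracy $\varepsilon$ with lag at most $2K$.*

*Proof. Lower bound.* The bound is trivial for $K<10$. Otherwise take $n=\lfloor K/10\rfloor$. The complement $\mathcal A$ of $B(p,2n)$ is an arc of at least $K/2$ agents. Identify it with an interval of integers, and put
$$\varphi_a(s)=\sum_{x\in\mathbb Z}f_a\big([x,x+s)\cap\mathcal A\big).$$

Supermodularity, applied to consecutive windows, gives $\varphi_a(s+1)+\varphi_a(s-1)\ge2\varphi_a(s)$. Since $\varphi_a(0)=0$, the ratio $\varphi_a(s)/s$ is nondecreasing in $s$. It is at most $\sum_{k\in\mathcal A}M_k$, because each agent lies in $s$ windows.

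There are $|\mathcal A|-2a$ windows of length $2a+1$ inside $\mathcal A$, and (4) applies to each. Hence
$$\frac{\varphi_a(2a+1)}{2a+1}\ge\frac{\varphi_{a-1}(2a-1)}{2a-1}+\frac{|\mathcal A|-2a}{2a+1}\,b'.$$
Sum over $1\le a\le n$, divide by $|\mathcal A|$, and average over the position of the probe:
$$\frac MK\ge b'\Big(\sum_{a=1}^n\frac1{2a+1}-\frac n{|\mathcal A|}\Big)\ge b'\Big(\frac12\ln\frac K{15}-\frac15\Big)\ge b'\Big(\frac12\ln K-2\Big).$$

*Upper bound.* We give a code in which each agent devotes a fraction $1/(2a+1)$ of a register to the data of age $a$. Now let $n=\lfloor(K-1)/2\rfloor$ and $\nu=3\cdot5\cdots(2n+1)$.

Round as in Lemma 2. After a shift, each entry of $X_{\ell,s}$ is represented by a nonnegative integer of size $O(\varepsilon^{-1/2})$. Write it with $\nu$ digits in a base $z=\Theta(\varepsilon^{-1/(2\nu)})$, and choose a prime $q\in(Kz,2Kz]$. The sum over the agents is determined by the digitwise sums modulo $q$. Moreover,
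$$(H-1)\,\nu\log_2q=b(\varepsilon)+O(1).$$
It thus suffices to add vectors $x_\ell\in\mathbb F_q^\nu$, with $\nu$ symbols counting as one register.

Put $y_{\ell,0}=P_\ell x_\ell$. When these data have age $a\in[1,n]$, agent $k$ stores
$$y_{k,a}=\sum_{\ell\in B(k,1)}G_{k,\ell,a}\,y_{\ell,a-1}\in\mathbb F_q^{\nu/(2a+1)}.$$
The output is
$$\sum_kG_ky_{k,n}=\sum_\ell E_\ell P_\ell x_\ell\in\mathbb F_q^\nu,$$
where the entries of the $\nu\times\nu$ matrices $E_\ell$ are polynomials in the entries of the matrices $G$.

Each polynomial $\det E_\ell$ is nonzero. To see this, route symbol $t\in\{0,\dots,\nu-1\}$ of $y_{\ell,0}$ so that at age $a$ it is at agent
$$\ell-a+\lfloor t(2a+1)/\nu\rfloor.$$
Each symbol moves at most one hop per step, and each agent of $B(\ell,a)$ holds exactly $\nu/(2a+1)$ symbols. This choice of the $G$'s, with the final maps restoring the order, gives $E_\ell=\mathrm{Id}$.

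The degree of $\prod_\ell\det E_\ell$ is bounded in terms of $K$, so it is less than $q$ for small $\varepsilon$. Some choice of the $G$'s therefore makes all the $E_\ell$ invertible. With $P_\ell=E_\ell^{-1}$, the output is $\sum_\ell x_\ell$.

To form the output, keep each $y_{k,n}$ for $K$ more steps while an accumulator goes once around the ring. The last agent runs the filter, and the others copy its belief, as in Lemma 2. The lag is at most $2K$. Including one accumulator and one belief, each agent uses at most
$$\sum_{a=1}^n\frac1{2a+1}+\frac K{2n+1}+2\le\tfrac12\ln K+4$$
registers. Now apply (2). ∎

Theorem 1 applies to the truncated Gaussian sensors of [1] and the symmetric two-state chain, for every flip probability $\delta\in(0,\frac12)$. The endpoints behave differently. At $\delta=0$ and $\delta=\frac12$, prediction is linear in the log-belief ratio. With $\gamma=K$, doubly stochastic weights and the common prior, the average of the agents' log-belief ratios under diffusion is then exactly the centralized one.

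Thus one real-valued belief per agent loses nothing at either endpoint, while every chain in between needs $\frac12\ln K+O(1)$. By (2), allowing a lag does not lower this cost. The proof inspects the memories at a single instant. It therefore also covers bounded real registers from which $\mu_i^\star$ is recovered by a Lipschitz map, since they can be rounded at that instant.

**Theorem 2.** *Under Assumptions 1 and 2, on every connected graph,*
$$\frac{\Lambda}{100K}-\frac12\le\underline m\le\overline m\le\frac{13\Lambda}K.$$

*Proof.* The upper bound follows from Lemma 2 and (2). The lower bound is trivial if $\Delta<50$, so let $n=\lfloor\Delta/50\rfloor\ge1$.

Let $j(a)$ be the least $j\ge1$ with $5^{j-1}\ge a$. Then $5^{j(a)}<25a$. By Lemma 1, $|V_{j(a)}|\ge N(50a)$, and each cell of level $j(a)$ contains the ball of radius $a$ around its center.

Let $\Sigma_a$ be the sum of $f_a$ over these cells, with $\Sigma_0=0$. The partitions are nested, and $f_{a-1}$ is superadditive on disjoint sets. Lemma 4 therefore gives
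$$\Sigma_a\ge\Sigma_{a-1}+b'\,|V_{j(a)}\setminus B(p,2n)|,\qquad\Sigma_n\le M.$$

Apply this with two probes at distance $\Delta$. Their balls of radius $2n$ are disjoint, so each center is counted at least once. Since $N$ is nonincreasing,
$$2M\ge b'\sum_{a=1}^nN(50a)\ge b'\Big(\frac\Lambda{50}-K\Big).\qquad∎$$

On any graph, $N(r)\le2K/(r+1)$ for $r\le\Delta$. Indeed, a maximal set with pairwise distances above $r$ gives a cover, and its balls of radius $\lfloor r/2\rfloor$ are disjoint, each with at least $\lfloor r/2\rfloor+1$ agents. Hence $\Lambda\le2K(1+\ln K)$, and the ring is a worst case up to a constant factor. On a square grid, $N(r)=O(1+K/r^2)$ for $r\geq1$. There a bounded average number of beliefs per agent suffices, however large the grid.

The strategy of Section 2.3 also removes the ergodicity requirement of [1, 2].

**Corollary 1.** *Under Assumption 1 and for any $T$, there is a one-round strategy with at most $13\Lambda$ registers of $H-1$ real numbers in total such that, for all $k$ and $i$,*
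$$J_{k,i}\le2\alpha K\min\Big\{8\Delta,\frac1{1-\kappa}\Big\}.$$

*Proof.* Let agent $k$ report $T^{i-s}\mu_s^\star$, where $s=\max\{i-D_k,0\}$. In nats, put
$$u_t=\mathbb E\,D_{\rm KL}(\mu^\star_{s+t}\|T^t\mu_s^\star)=\mathsf I(\theta^\circ_{s+t};\mathcal F_{s+t}\mid\mathcal F_s).$$
The kernel $T$ contracts KL divergence by a factor at most $\kappa$ [16], and one round of observations carries at most $2\alpha K$ nats. The chain rule gives $u_t\le\kappa u_{t-1}+2\alpha K$, with $u_0=0$. Finally, $J_{k,i}=u_{i-s}$ and $i-s\le8\Delta$. ∎

Forwarding all raw observations would also give such a bound. The corollary shows how little memory is needed for it.

## 4. An Example with a Constant Gap

Theorems 1 and 2 let $\varepsilon\to0$ on a fixed graph. The following example shows that the factor $\ln K$ is also needed at constant accuracy, for the risk $J_{k,i}$ with no lag. It has finite observation alphabets and does not use Assumption 2. Entropies are in nats.

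**Theorem 3.** *For every $\zeta>0$ there are $c,C,K_0>0$ with the following property. For each $K\ge K_0$ and each multiple $H$ of $4$, there is an $H$-state model on the ring, with positive $T$ and satisfying Assumption 1, such that:*

1. *every protocol with $M/K\le cH\ln K$ has $\liminf_iJ_{k,i}\ge\ln2-\zeta$ at every agent;*
2. *some protocol with $M/K\le CH\ln K\ln\ln K$ has $\limsup_iJ_{k,i}\le\zeta$ at every agent.*

*Proof.* Let $h_2$ be the binary entropy. Choose an integer $A\ge100$ with $h_2(30/A)+e^{-4A}\le\zeta/2$, and set
$$h=\frac H4,\qquad\rho=\frac1{KH},\qquad\beta=\rho^5,\qquad\tau=\frac1{\beta^2\rho^2K},\qquad\delta=\frac1{A^2\tau}.$$
Note that $\tau$ is an integer multiple of $K$. All estimates below are uniform in $H$, and $K$ is taken large.

**The model.** The state is $(\sigma_t,v_t)$, with a uniform prior. The sign $\sigma_t$ flips with probability $\delta$ at each step. The vector $v_t$ is drawn afresh, uniformly from $\{\pm e_1,\dots,\pm e_h\}$.

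Agent $\ell$ observes $x_{\ell,t}\in\{\pm1\}^h$ with probability $2^{-h}(1+\beta\sigma_t\langle v_t,x_{\ell,t}\rangle)$. Agent $0$ also observes a *key* $y_t$. The key equals $v_t$ with probability $\rho$, and is otherwise an independent uniform draw from the same set.

Put $z_t=\sum_\ell x_{\ell,t}$, and let $\mathbb P_0$ make all observations independent and uniform. Given the signs, different times are independent. The observations at time $t$ then have density
$$1+\beta\rho\,\sigma_t\langle y_t,z_t\rangle+O(\beta^2K^2)\tag{5}$$
with respect to $\mathbb P_0$. This follows by expanding the product of the likelihoods and using $\mathbb E[v_t|y_t]=\rho y_t$.

**Step 1: the protocol.** Compute an estimate $\hat z_t$ of $z_t$ by the strategy of Section 2.3, rotated so that the root is agent $0$. Let $Q=6j^*$. When forming the token of a cell with $m$ agents, clip each coordinate to $[-Q\sqrt m,Q\sqrt m]$ and round it toward zero to a multiple of $\sqrt m/Q$. There are $O(K\ln K)$ tokens, each of $O(H\ln\ln K)$ bits.

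Under $\mathbb P_0$, the errors of disjoint cells are independent, and they are centered because all the operations are odd. Clipping is $1$-Lipschitz. It changes a sum of $m$ independent signs by at most $\sqrt{3m}/Q$ in $L^2$, because the fourth moment of that sum is at most $3m^2$.

By induction, each coordinate of a level-$j$ token has $L^2$ error at most $3j\sqrt m/Q$. At the root this is $\sqrt K/2$. Hence
$$\mathbb E_0[\langle y_t,\hat z_t\rangle\langle y_t,z_t\rangle]\ge K/2,\qquad\mathbb E_0\langle y_t,\hat z_t\rangle^2\le9K/4.$$
By (5), given the signs, $\sigma_t\langle y_t,\hat z_t\rangle$ has mean at least $\beta\rho K/3$ and variance at most $3K$.

The root adds $\langle y_t,\hat z_t\rangle$ over consecutive windows of length $A\tau$, and broadcasts the sign of the last completed sum. This needs a buffer of $O(K)$ keys, a counter of $O(\ln(AKH))$ bits, and one more bit per agent. The total is within the stated budget.

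For large $i$, the sign held by any agent comes from a window within the last $3A\tau$ steps. A flip occurs in that period with probability at most $3/A$. Otherwise Chebyshev's inequality bounds the error probability by $27/A$. So each agent knows $\sigma_i$ with error probability at most $30/A$, and Fano's inequality gives
$$\mathsf H(\sigma_i|\mathcal F_i)\le h_2(30/A).\tag{6}$$

Each agent assigns probability $1-30/A$ to its sign and takes $v_i$ to be uniform. Its expected logarithmic loss is at most $h_2(30/A)+\ln(2h)$. The centralized loss is at least
$$\ln(2h)-\mathsf I\big(v_i;y_i,(x_{\ell,i})_\ell\mid\sigma_i\big)\ge\ln(2h)-\rho\ln(2h)-K\beta^2.$$
Their difference is $J_{k,i}\le h_2(30/A)+2/K$. This proves part 2.

**Step 2: one epoch.** Now consider any protocol and fix its seed. Take an *epoch* of $K$ steps, numbered $1,\dots,K$, with a fixed initial memory. Let $W'$ be the final memory and put $\Gamma=\sum_{t=1}^K\langle y_t,z_t\rangle$. Let $L=\lfloor\frac12\log_2K\rfloor$. We claim that, for every integer $r\ge1$ and all $K$ large in terms of $r$,
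$$\mathbb E_0\big[\mathbb E_0(\Gamma|W')^2\big]\le32K^2\Big(\frac{rM}{hKL}+\frac1r\Big)+2K^{3/2}.\tag{7}$$
All quantities in this step are taken under $\mathbb P_0$.

For $1\le j\le L$, cut the ring $\{0,\dots,K-1\}$ into arcs at the multiples of $r2^j$. These partitions are nested. Call agent $\ell$ *$j$-inner* if $B(\ell,2^j)$ lies in a level-$j$ arc that is disjoint from $B(0,2^L)$. At most $2K/r+O(r\sqrt K)\le3K/r$ agents are not $j$-inner.

Fix a time $t$. Let *block $j$* consist of the times $s\ge1$ whose age at time $t$ lies in $(2^{j-1},2^j]$. Let $U_j$ collect the $x_{\ell,s}$ with $s$ in block $j$ and $\ell$ a $j$-inner agent. Let $\mathcal G_j$ collect all observations up to time $t$, including the keys, except $U_1,\dots,U_j$. By the chain rule, the quantities $I_{j,t}=\mathsf I(W_t;U_j|\mathcal G_j)$ satisfy
$$\sum_{j=1}^LI_{j,t}\le M.\tag{8}$$

An observation in $U_1,\dots,U_j$ affects only the memories in its own level-$j$ arc. For such an arc $\mathcal C$, write $W_{\mathcal C}$ and $U_{j,\mathcal C}$ for its parts of $W_t$ and $U_j$. Given $\mathcal G_j$, the pairs $(W_{\mathcal C},U_{j,\mathcal C})$ are independent. Thus
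$$I_{j,t}=\sum_{\mathcal C}\mathsf I(W_{\mathcal C};U_{j,\mathcal C}|\mathcal G_j).$$

For $s$ in block $j$, let $m_{\mathcal C,s}$ be the conditional mean, given $(W_{\mathcal C},\mathcal G_j)$, of the sum of $x_{\ell,s}$ over the $j$-inner agents of $\mathcal C$. Given $\mathcal G_j$, these means are centered and independent across arcs. They do not depend on the keys of block $j$, which have not reached any arc that contains a $j$-inner agent.

Suppose a random vector $Y$ satisfies $\ln\mathbb E_Pe^{\langle u,Y\rangle}\le w\|u\|^2/2$ for all $u$. The variational formula for divergence then gives $\|\mathbb E_{P'}Y\|^2\le2wD_{\rm KL}(P'\|P)$ for every law $P'$. The sums above have independent coordinates, each a sum of at most $r2^j$ independent signs. Therefore
$$\sum_s\mathbb E_0\|m_{\mathcal C,s}\|^2\le2r2^j\,\mathsf I(W_{\mathcal C};U_{j,\mathcal C}|\mathcal G_j).$$

Let $\Gamma_{j,t}$ be the part of $\Gamma$ from block $j$, and put $\hat\Gamma_{j,t}=\mathbb E_0(\Gamma_{j,t}|W_t,\mathcal G_j)$. This is the sum of two orthogonal terms: $\sum_{s,\mathcal C}\langle y_s,m_{\mathcal C,s}\rangle$ and the contribution of the agents that are not $j$-inner. The keys are independent and centered, with covariance $\mathrm{Id}/h$. Hence
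$$\mathbb E_0\hat\Gamma_{j,t}^2\le\frac{2r2^jI_{j,t}}h+2^{j-1}\frac{3K}r\le2^{j+1}\Big(\frac{rI_{j,t}}h+\frac Kr\Big).$$

By (8), some $j$ has $\sum_tI_{j,t}\le KM/L$. Fix this $j$. The variable $\hat\Gamma_{j,t}$ is a function of the observations up to time $t$. It is centered given those up to time $t-2^j$, since they belong to $\mathcal G_j$. Two such variables are therefore orthogonal when their times differ by at least $2^j$, and
$$\mathbb E_0\Big(\sum_t\hat\Gamma_{j,t}\Big)^2\le2^{j+1}\sum_t\mathbb E_0\hat\Gamma_{j,t}^2\le4^{j+1}K\Big(\frac{rM}{hL}+\frac Kr\Big).$$

The memory $W'$ is a function of $W_t$ and of later, independent observations. So $\mathbb E_0(\Gamma_{j,t}|W')=\mathbb E_0(\hat\Gamma_{j,t}|W')$.

Each time $s\le K-2^j$ lies in block $j$ for exactly $2^{j-1}$ values of $t$, and each later time for at most that many. Thus $\Gamma-2^{1-j}\sum_t\Gamma_{j,t}$ has second moment at most $2^jK\le K^{3/2}$. Conditioning on $W'$ and using $(x+y)^2\le2x^2+2y^2$ proves (7).

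**Step 3: many epochs.** Put $\eta=\zeta/(8A^3)$. Choose $r$ large, then $c$ small, and then $K_0$ large, so that the right side of (7) is at most $\eta K^2$ whenever $M\le cKH\ln K$.

If the sign is constant and equal to $\sigma$ during an epoch, (5) shows that the observations have density $1+\beta\rho\sigma\Gamma+O(\beta^2K^4)$. Bound KL divergence by $\chi^2$ divergence. For any initial memory, the divergence of the law of $W'$ from its law under $\mathbb P_0$ is then at most
$$2\beta^2\rho^2\eta K^2+O(\beta^4K^8)=\frac{2K}\tau\big(\eta+O(K^{-2})\big).$$
If the sign flips during the epoch, the density is $1+O(\beta K^2)$ and the divergence is $O(\beta^2K^4)$.

Let $s=i-A^3\tau$. There are $A^3\tau/K$ epochs between times $s$ and $i$, and the expected number of flips is $A$. Apply the chain rule to the memories at the ends of these epochs. Each conditional mutual information with the sequence of signs is at most the expected divergence from the corresponding law under $\mathbb P_0$. So, as $K\to\infty$,
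$$\mathsf I(\sigma_i;W_i|W_s)\le2A^3\eta+o(1)=\zeta/4+o(1).$$
Also,
$$\mathsf I(\sigma_i;W_s)\le\mathsf I(\sigma_i;\sigma_s)\le(1-2\delta)^{2A^3\tau}\le e^{-4A}.$$

Marginalizing the beliefs to $\sigma_i$ cannot increase their divergence. With (6), for all large $i$,
$$J_{k,i}\ge\mathsf H(\sigma_i|W_i)-\mathsf H(\sigma_i|\mathcal F_i)\ge\ln2-\tfrac34\zeta-o(1).$$
The bound is uniform in the seed, which proves part 1. ∎

We have not determined whether the factor $\ln\ln K$ in part 2 is necessary.
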